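# Optimal Selling Under Many Moment Conditions: Exact Asymptotics for Smooth Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller knows the first $N$ moments of a buyer's valuation and maximizes worst-case revenue. Carrasco et al. (2018) proved that the optimal transfer is the non-negative monotonic hull of some polynomial of degree $N$. They asked what happens to the mechanism and its revenue as $N$ grows along the moments of a fixed prior. We answer this question for every prior on $[0,\infty)$ with finite moments, a unique non-degenerate monopoly price, and a positive continuous density near that price. Robust revenue converges to Bayesian revenue if and only if the moments determine the prior. In that case we find the exact leading term of the loss, the limit of the optimal polynomial, and the limit of the worst-case revenue curve. After rescaling, these limits do not depend on the prior. The optimal random price has limiting density $8\cos^2(\pi z)/(\pi^2(1-4z^2)^2)$, and its support splits into an unbounded number of intervals. The loss is asymptotic to $\pi^2/(4N^2)$ for the standard uniform prior and to $\pi^2/(4eN)$ for the standard exponential prior.

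*JEL Code*: C72, D42, D82.
*Keywords*: Robust mechanism design, Moment conditions, Random pricing, Orthogonal polynomials.

## 1 Introduction and related literature

Consider a seller who has one good, faces one buyer, and knows only $N$ moments of the buyer's valuation. The main theorem of Carrasco, Farinha Luz, Kos, Messner, Monteiro and Moreira (2018) says that her maxmin transfer is the smallest non-negative, non-decreasing function above a polynomial of degree at most $N$. The coefficients solve a finite-dimensional program, which those authors work out for two and three moments. For larger $N$ the theorem does not say which polynomial is optimal, how much it earns, or which prices it uses. Their conclusion asks whether, and how fast, the mechanism and its revenue approach their Bayesian counterparts when the moments come from a fixed prior.

We solve that program asymptotically. We assume that the prior has finite moments, a unique monopoly price $p^*$ at which the revenue curve has curvature $\kappa>0$, and a positive continuous density near $p^*$. Elsewhere it may have atoms, gaps and an unbounded tail. We first show that the revenue loss vanishes exactly when the prior is determined by its moments.

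For such priors, the answer depends on the rest of the distribution through a single sequence. Let $\Delta_N$ be the largest atom at $p^*$ compatible with $N$ moments, divided by the prior's density there. Then:

1. The loss is asymptotic to $\kappa\Delta_N^2/8$.
2. On the scale $\Delta_N$ around $p^*$, every optimal polynomial converges to the same explicit entire function, up to the factor $p^*$.
3. On that scale, the worst-case revenue curve is asymptotically flat except for narrow dips at $p^*\pm\frac32\Delta_N,\ p^*\pm\frac52\Delta_N,\dots$, whose areas we compute. The seller's prices skip exactly one short interval at each dip.
4. The best posted price loses an amount of order $\Delta_N$, again with an exact constant.

With two or three moments the seller randomizes over one interval. The third statement shows that with many moments the number of intervals tends to infinity.

The proofs rest on two complementary estimates. Near $p^*$, the moments fix averages of demand that involve only frequencies below $1/\Delta_N$, with an error smaller than every power of $\Delta_N$. Conversely, the polynomials that certify a good guarantee contain no higher frequencies in the limit. The seller's problem therefore becomes that of minimizing the variance of a band-limited probability density, which Bohman (1960) solved.

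### Related literature

Much of the work following Carrasco et al. (2018) concerns a few statistics. Examples are Bachrach and Talgam-Cohen (2022) on auctions, Che and Zhong (2021) on several goods, and van Eck, Kleer and van Leeuwaarden (2026) on finite menus. Chen, Hu and Wang (2024) develop the duality for convex ambiguity sets, and Wang, Liu and Zhang (2024) study minimax regret under moment information. Giannakopoulos, Poças and Tsigonias-Dimitriadis (2019) raise the convergence question for a ratio objective, which we do not treat.

The closest recent paper is Cristi, Russo and Zhang (2026). They construct distributions sharing all moments against which no random price secures a fixed share of optimal revenue. It is thus known that convergence can fail. Our main results concern the case where it holds.

Classical tools give some upper bounds on the loss. The Chebyshev–Markov–Stieltjes inequalities control demand at a price by the largest feasible atom there (Akhiezer, 1965). On a bounded interval, $N$ moments determine a distribution to within $O(1/N)$ in Wasserstein distance (Kong and Valiant, 2017). The first of these tools gives the right order for posted prices, but only the square root of the right order for optimal mechanisms. We know of no earlier determination of the exact loss or of the limiting mechanism.

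Our methods borrow from the theory of orthogonal polynomials. We use the Bernstein–Szegő identity (see Lubinsky, 2000) and the classical Weyl-disc estimate for Stieltjes transforms. Passing from rescaled polynomials to entire functions by normal families is an idea of Lubinsky (2008). Eichinger, Lukić and Simanek (2021) prove that Christoffel–Darboux kernels of determinate measures have a universal limit under local hypotheses. Their theorem is the analogue of ours for kernels. We do not use it, since the loss is a second-order quantity and needs finer error estimates. The limiting extremal problems are those of Fejér, Bohman and Beurling.

## 2 Basic definitions

The model is that of Carrasco et al. (2018), whose results we cite by their numbers in the November 2017 version. An incentive compatible, individually rational mechanism in which type zero pays nothing is a lottery $q$ over prices in $[0,\infty]$. Its transfer is $t(\theta)=\int_{[0,\theta]}p\,dq(p)\le\theta$. Against a distribution $G$ of valuations it earns

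$$U(q,G)=\int t\,dG=\int R_G\,dq,\qquad R_G(p)=p\,G([p,\infty)),\quad R_G(\infty)=0.$$

Fix a prior $F$ on $[0,\infty)$ and write $R=R_F$ and $k_j=\int\theta^jdF$. The following assumption is maintained throughout.

**Assumption 1.** All $k_j$ are finite. The function $R$ has a unique maximizer $p^*$, with value $R^*$. On a neighborhood of $p^*$, $F$ has a positive continuous density $f$. For some $\kappa>0$,

$$R(p)=R^*-\tfrac{\kappa}{2}(p-p^*)^2+o\big((p-p^*)^2\big).$$

The uniform distribution on $[0,1]$ and all gamma, Weibull and lognormal distributions satisfy it. We call $F$ *determinate* if no other distribution on $[0,\infty)$ has the same moments.

For $N\ge2$, the seller considers possible the distributions in

$$\mathcal F_N=\Big\{G\text{ on }[0,\infty):\ \int\theta^jdG=k_j\text{ for }j<N,\ \int\theta^NdG\le k_N\Big\}.$$

She knows no bound on valuations, even when $F$ has bounded support. The *guarantee* of $q$ is $\inf_{G\in\mathcal F_N}U(q,G)$. Let $V_N$ be the best guarantee and $L_N=R^*-V_N$ the *loss*. The loss is non-negative and non-increasing in $N$.

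We use the standard duality of moment problems in the following form (compare Lemma 2 of Carrasco et al.). Proofs of all statements in the main text are in Appendix B.

**Lemma 1.** *The vector $(k_1,\dots,k_N)$ is interior to the set of moment vectors of distributions on $[0,\infty)$. If $g$ is Borel and $|g(\theta)|\le1+\theta$, there is a polynomial $P$ of degree at most $N$ with*

$$P\le g\ \text{ on }[0,\infty),\qquad \int P\,dF=\inf_{G\in\mathcal F_N}\int g\,dG.$$

When $g$ is the transfer of $q$, we say that such a $P$ *supports* $q$.

Since the moment vector is interior, Propositions 2 and 3 and Lemma 6 of Carrasco et al. apply. They give two facts.

- There are an optimal mechanism and a worst-case distribution $G\in\mathcal F_N$, meaning one with $\max R_G=V_N$.
- Every optimal mechanism has a supporting polynomial $P$ such that

$$t(\theta)=\max\Big\{0,\ \max_{0\le s\le\theta}P(s)\Big\}.\tag{1}$$

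## 3 Convergence to Bayesian revenue

We measure how finely the moments locate the buyer near the monopoly price by

$$a_N=\sup_{G\in\mathcal F_N}G(\{p^*\}),\qquad \Delta_N=\frac{a_N}{f(p^*)}.$$

Roughly, $\Delta_N$ is the length of an interval around $p^*$ whose entire probability Nature could collect at one point without the seller noticing.

**Proposition 1.** *Under Assumption 1, $L_N\to0$ if and only if $F$ is determinate. In that case $\Delta_N\to0$.*

The lognormal distribution is indeterminate, so its loss stays bounded away from zero however many moments are known.

## 4 Characterization of optimal mechanisms

Define

$$b(z)=\frac{8\cos^2(\pi z)}{\pi^2(1-4z^2)^2},\qquad B(z)=\int_{-\infty}^zb(s)\,ds.$$

Both functions extend to entire functions. On the real line, $b$ is Bohman's probability density, with variance $1/4$. Its zeros are $\pm\frac32,\pm\frac52,\dots$, and all are double.

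The next proposition is our main result. We write $x_N\sim y_N$ when $x_N/y_N\to1$.

**Proposition 2.** *Let $F$ be determinate and satisfy Assumption 1. Then*

$$L_N\sim\frac{\kappa}{8}\,\Delta_N^2.$$

*Let $q_N$ be optimal mechanisms, or more generally mechanisms with guarantee $V_N-o(L_N)$. Then:*

**(i)** *if the price $p$ is drawn from $q_N$, then $(p-p^*)/\Delta_N$ converges in distribution to the law with density $b$;*

**(ii)** *if $P_N$ supports $q_N$, then $P_N(p^*+\Delta_Nz)\to p^*B(z)$ uniformly on compact subsets of $\mathbb C$.*

The loss is thus that of an informed seller who misprices by $\Delta_N/2$. The trade-off behind the result is visible in a simple identity. If $q$ has guarantee $R^*-\varepsilon$ and is supported by $P$, then

$$\varepsilon=\int(R^*-R)\,dq+\int(t-P)\,dF,\tag{2}$$

and both integrands are non-negative. The first term is the cost of spreading prices away from $p^*$. The second is the cost of exposure to Nature. On the scale $\Delta_N$, the first is of order $\Delta_N^2$, whereas a visible discrepancy between $t$ and $P$ costs order $\Delta_N$. The seller therefore removes the exposure first and then spreads prices as little as she can.

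### 4.1 The worst case and the prices used

**Proposition 3.** *Let $F$ be determinate and satisfy Assumption 1.*

**(i)** *Let $G_N\in\mathcal F_N$ satisfy $r_N:=\max R_{G_N}=V_N+o(L_N)$. For every continuous $g$ with compact support,*

$$\int g(z)\,\frac{r_N-R_{G_N}(p^*+\Delta_Nz)}{L_N}\,dz\ \longrightarrow\sum_{\ell\in\mathbb Z+1/2}(4\ell^2-1)\,g(\ell).$$

**(ii)** *Let $q_N$ be optimal and fix an integer $J\ge1$. For all large $N$, the set*

$$\{z\in[-J,J]:\ p^*+\Delta_Nz\in\operatorname{supp}q_N\}$$

*consists of exactly $2J-1$ disjoint intervals. The gaps between them shrink to the points $\pm\frac32,\dots,\pm(J-\frac12)$, one gap to each point.*

The hull operation in (1) is therefore active at an unbounded number of places. This cannot be read off the limit $B$, which is strictly increasing. It follows from Nature's side: the seller never charges a price that lies inside a dip.

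### 4.2 Explicit rates

**Proposition 4.** *Let Assumption 1 hold.*

**(i)** *If $F$ is supported on $[0,1]$ and has an almost everywhere positive density there, then*

$$\Delta_N\sim\frac{2\pi\sqrt{p^*(1-p^*)}}{N},\qquad L_N\sim\frac{\pi^2\kappa\,p^*(1-p^*)}{2N^2}.$$

**(ii)** *Suppose $F$ has an almost everywhere positive density on $[0,\infty)$ with $-\ln f(\theta)\sim\alpha\theta^\beta$ as $\theta\to\infty$, where $\alpha>0$ and $\beta>1/2$. Put*

$$\gamma=\frac{2\beta}{2\beta-1}\left(\frac{\alpha\,\Gamma(\beta+\frac12)}{\sqrt\pi\,\Gamma(\beta)}\right)^{1/(2\beta)}.$$

*Then*

$$\Delta_N\sim\frac{2\pi\sqrt{p^*}}{\gamma\,N^{1-1/(2\beta)}},\qquad L_N\sim\frac{\pi^2\kappa\,p^*}{2\gamma^2\,N^{2-1/\beta}}.$$

For the uniform prior on $[0,1]$ we have $p^*=1/2$ and $\kappa=2$, so $L_N\sim\pi^2/(4N^2)$. For the exponential prior with mean one we have $p^*=1$, $\kappa=1/e$ and $\gamma=\sqrt2$, so $L_N\sim\pi^2/(4eN)$. As $\beta$ varies, every exponent in $(0,2)$ occurs.

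## 5 Discussion

**Posted prices.** Let $L_N^{\rm post}=R^*-\sup_p\inf_{G\in\mathcal F_N}R_G(p)$ be the loss of a seller who cannot randomize.

**Proposition 5.** *Let $F$ be determinate and satisfy Assumption 1. Then $L_N^{\rm post}\sim p^*a_N/2$. Consequently,*

$$L_N\sim\frac{\kappa}{2\,(p^*f(p^*))^2}\,\big(L_N^{\rm post}\big)^2.$$

The optimal lottery converges to the posted price $p^*$, yet its small remaining randomness squares the loss. With an exponential prior, a loss of $\varepsilon$ requires order $1/\varepsilon$ moments under the optimal mechanism and order $1/\varepsilon^2$ moments under a posted price.

**Scope.** Our results are asymptotic and concern one prior at a time. They give no error bound that is uniform over priors. They also exclude priors with several monopoly prices, or with a kink or an atom at the monopoly price.

## 6 Conclusion

For determinate priors satisfying Assumption 1, the polynomial characterization of Carrasco et al. (2018) has an explicit solution in the limit. The prior sets the location $p^*$ and the scale $\Delta_N$. It has no effect on the limiting shape of the price lottery or on the pattern of its gaps. Two natural questions remain: how fast the total number of price intervals grows, and how the answer changes when moments are estimated with error.

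## Appendix A

Constants $C,c>0$ may change from line to line. They may depend on $F$ and on fixed test functions and parameters, but not on $N$ or on $G\in\mathcal F_N$.

### Symmetrization

Let $\mu$ be the law of $\pm\sqrt\theta$, where $\theta\sim F$ and the sign is an independent fair coin. Let $\nu$ be the corresponding law for $G\in\mathcal F_N$. The moments of $\nu$ and $\mu$ agree up to order $2N-1$, and the moment of order $2N$ is no larger under $\nu$.

Put $D_G(x)=(\nu-\mu)((x,\infty))$. Then $|D_G|\le1$, $\|D_G\|_1\le2\sqrt{k_1}$, and

$$R_G(x^2)-R(x^2)=2x^2D_G(x)\quad\text{for almost every }x>0.\tag{3}$$

Let $\xi=\sqrt{p^*}$. Fix $I=[\xi-d,\xi+d]\subset(0,\infty)$ on which $\mu$ has the positive continuous density $m(x)=xf(x^2)$.

Let $e_0,e_1,\dots$ be the orthonormal polynomials of $\mu$, and let $\mathcal P_N$ be the space of complex polynomials of degree at most $N$. Write $A^*(w)=\overline{A(\bar w)}$ and

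$$K_N(w)=\sum_{j=0}^N|e_j(w)|^2=\max\Big\{|A(w)|^2:\ A\in\mathcal P_N,\ \int|A|^2d\mu=1\Big\}.$$

We use three classical facts (Akhiezer, 1965; Simon, 1998):

- $F$ is determinate if and only if $\mu$ is determined by its moments among distributions on $\mathbb R$.
- In that case $K_N(w)\to\infty$ for every non-real $w$.
- Otherwise $\sup_NK_N$ is locally bounded on $\mathbb C$.

If $P\in\mathcal P_N$ is non-negative on $[0,\infty)$, then $P(w^2)=A(w)A^*(w)$ for some $A\in\mathcal P_N$. Hence

$$|P(w^2)|\le K_N(w)\int P\,dF\qquad(w\in\mathbb C).\tag{4}$$

### The local frequency

Define $Q_N(w)=K_N(i)^{-1/2}\sum_{j\le N}e_j(w)\overline{e_j(i)}$. It has degree exactly $N$, since the zeros of $e_N$ are real, and $\int|Q_N|^2d\mu=1$.

**Lemma 2.** *All zeros of $Q_N$ lie in the open lower half-plane. There are numbers $\sigma_N\ge0$ such that, for $w=x+iy$ with $y>0$ and $|w-\xi|\le d/2$,*

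$$\big|\ln|Q_N(w)|^2-2\pi\sigma_Ny\big|\le C\sigma_N\,y\,|w-\xi|+\ln(C/y),\tag{5}$$

$$|Q_N(w)|^2\le K_N(w)\le C|Q_N(w)|^2/y.\tag{6}$$

*If $F$ is determinate, then $\sigma_N\to\infty$.*

*Proof.* Write $Q=Q_N$. By orthonormality,

$$\int A\bar Q\,d\mu=A(i)/Q(i)\qquad(A\in\mathcal P_N).\tag{7}$$

Suppose $Q(w)=(w-\zeta)A_0(w)$. Let $v_1,v_2$ be the first two moments of the probability measure proportional to $|A_0|^2d\mu$, so that $v_2>v_1^2$. Taking $A=(w-i)A_0$ in (7) gives $1+v_2=(i+\bar\zeta)(v_1-i)$. Hence $1-\operatorname{Im}\zeta=(1+v_2)/(1+v_1^2)>1$, which proves the first claim.

Next we verify the Bernstein–Szegő identity

$$\int P\,d\mu=\frac1\pi\int_{\mathbb R}\frac{P(s)}{|Q(s)|^2}\,\frac{ds}{1+s^2}\qquad(P\in\mathcal P_{2N}).\tag{8}$$

For $P=AQ^*$ with $A\in\mathcal P_N$, the right side is the Poisson integral at $i$ of $A/Q$. This function is bounded and analytic in the upper half-plane, so (8) reduces to (7). Conjugation gives (8) for $P=AQ$. Since $Q$ and $Q^*$ are coprime, these two families span a space of dimension $2N+1$, which is $\mathcal P_{2N}$.

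Let $\Pi_w(s)=y/(\pi|s-w|^2)$ be the Poisson kernel. For the points $w$ under consideration, $\Pi_w(s)\le C/(y(1+s^2))$. By Cauchy–Schwarz and (8),

$$|A(w)/Q(w)|^2\le\int|A/Q|^2\,\Pi_w\,ds\le\frac Cy\int|A|^2d\mu.$$

This gives the upper bound in (6). The lower bound follows from the extremal description of $K_N$.

Let $u=\ln|Q|^2$. Applying the Poisson formula to each linear factor of $Q$ gives $u(w)=\int u\,\Pi_w\,ds$. Define

$$\sigma_N=\frac1{2\pi^2}\int_{\mathbb R\setminus I}\frac{u^+(s)}{(s-\xi)^2}\,ds.$$

For $s\notin I$ we have $|s-w|^{-2}=(s-\xi)^{-2}(1+O(|w-\xi|))$, uniformly. Therefore

$$\int_{\mathbb R\setminus I}u^+\,\Pi_w\,ds=2\pi\sigma_Ny\,\big(1+O(|w-\xi|)\big).$$

Since $m$ is bounded below on $I$, we have $\int_I|Q|^2ds\le C$. Jensen's inequality gives

$$0\le\int_Iu^+\,\Pi_w\,ds\le\ln\Big(1+\int_I|Q|^2\,\Pi_w\,ds\Big)\le\ln(C/y).$$

In the same way, using (8) with $P=1$,

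$$0\le\int_{\mathbb R}u^-\,\Pi_w\,ds\le\ln\Big(1+\int_{\mathbb R}|Q|^{-2}\,\Pi_w\,ds\Big)\le\ln(C/y).$$

These three estimates prove (5). Finally, at a fixed $w$, (5) and (6) give $\ln K_N(w)\le C\sigma_N+C$. So determinacy implies $\sigma_N\to\infty$. □

For the rest of Appendix A, $F$ is determinate. We write $\sigma=\sigma_N$ and $x_N(z)=\xi+z/\sigma$. Let $\mathcal S_\tau$ be the class of functions

$$\varphi(z)=\int\psi(s)e^{2\pi isz}ds\tag{9}$$

with $\psi$ smooth and compactly supported in $(-\tau,\tau)$. This class is closed under differentiation and under multiplication by $z$. If $\varphi\in\mathcal S_{1/2}$, then $\varphi\varphi^*\in\mathcal S_1$. On the real line we write this product as $|\varphi|^2$.

**Lemma 3.** *(Nature cannot move low frequencies) For each $\varphi\in\mathcal S_1$ there is $\delta\in(0,d/2)$ such that, for every $n$,*

$$\int\varphi(\sigma(x-\xi'))D_G(x)\,dx=O(\sigma^{-n}),\qquad\int\varphi(\sigma(x-\xi'))\,d(\nu-\mu)(x)=O(\sigma^{-n}),$$

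*uniformly over $G\in\mathcal F_N$ and $|\xi'-\xi|\le\delta$.*

*Proof.* The second estimate follows from the first, applied to $\varphi'$, by integration by parts.

Let $W(w)=\int D_G(s)(s-w)^{-1}ds$. For $w=x+iy$ with $y>0$, we have $|W(w)|\le C/y$ and $W'(w)=-\int(s-w)^{-1}d(\nu-\mu)(s)$. The polynomial $s\mapsto(Q_N(s)^2-Q_N(w)^2)/(s-w)$ has degree $2N-1$, so $\nu-\mu$ annihilates it. Moreover $\int|Q_N|^2d\nu\le1$, because $|Q_N|^2$ has a positive leading coefficient. It follows that

$$|W'(w)|=\frac1{|Q_N(w)|^2}\left|\int\frac{Q_N(s)^2}{s-w}\,d(\nu-\mu)(s)\right|\le\frac2{y\,|Q_N(w)|^2}.\tag{10}$$

There is $\tau<1$ such that $|\varphi(z)|\le C_j(1+|z|)^{-j}e^{2\pi\tau|\operatorname{Im}z|}$ for every $j$. Fix $\tau'\in(\tau,1)$. By (5), we can choose $\delta$ so that $|Q_N(w)|^2\ge cy\,e^{2\pi\tau'\sigma y}$ whenever $|w-\xi|\le3\delta$ and $y>0$.

Fix $H>0$ and put $\eta=H\ln\sigma/(2\pi\sigma)$. By the location of its zeros, $|Q_N(x+iy)|$ increases in $y\ge0$. Integrate (10) from height $\eta$ to height $\sigma^H$. For $|x-\xi|\le2\delta$ and large $N$, this gives

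$$|W(x+i\eta)|\le C\sigma^{-H}+\frac{2\ln(\sigma^H/\eta)}{|Q_N(x+i\eta)|^2}\le C\sigma^{1-\tau'H}.$$

For all other $x$ we have $|W(x+i\eta)|\le C\sigma$. The same bounds hold at $x-i\eta$ by conjugation.

Cauchy's formula on the strip $|\operatorname{Im}w|\le\eta$ and Fubini's theorem now give

$$\left|\int\varphi(\sigma(x-\xi'))D_G(x)\,dx\right|\le\frac1{2\pi}\sum_\pm\int\big|\varphi(\sigma(x\pm i\eta-\xi'))\,W(x\pm i\eta)\big|\,dx.$$

The range $|x-\xi'|\le\delta$ contributes $O(\sigma^{-(\tau'-\tau)H})$. The remaining range contributes $O(\sigma^{\tau H+1-j})$. Choose $H$ large and then $j$ large. □

**Lemma 4.** *(Polynomials have no high frequencies) Let $P_N\in\mathcal P_N$ be non-negative on $[0,\infty)$, and suppose that for a constant $M$,*

$$\int P_N\,dF\le M,\qquad\int_I\big(P_N(x^2)-M\big)^+dx\le M/\sigma.$$

*Let $\xi_N\to\xi$ be real. Then the functions $z\mapsto P_N((\xi_N+z/\sigma)^2)$ are locally uniformly bounded on $\mathbb C$. Each of their subsequential limits has exponential type at most $2\pi$.*

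*Proof.* Fix $\tau>1$. By (4)–(6), there is $\delta\le d/4$ such that $|P_N(w^2)|\le Cy^{-2}e^{2\pi\tau\sigma y}$ for $|w-\xi|\le2\delta$ and $y>0$. For large $N$, consider

$$\Psi(w)=\big(\delta^2-(w-\xi_N)^2\big)^2\,P_N(w^2)\,e^{2\pi i\tau\sigma w}$$

on the upper half-disc with center $\xi_N$ and radius $\delta$. On the arc, $|\delta^2-(w-\xi_N)^2|=2\delta y$, so $|\Psi|\le C$. On the diameter, $|\Psi|\le C(1+g_N)$, where $g_N(x)=(P_N(x^2)-M)^+\mathbf 1_I(x)$. The maximum principle and Jensen's inequality give

$$\ln|\Psi(w)|\le C+\int\ln(1+g_N)\,\Pi_w\,ds\le C+\ln\Big(1+\frac M{\pi\sigma y}\Big).$$

Since $P_N$ has real coefficients, it follows that for $|z|\le\delta\sigma/2$,

$$\ln\big|P_N((\xi_N+z/\sigma)^2)\big|\le C+2\pi\tau|\operatorname{Im}z|+\ln\big(1+1/|\operatorname{Im}z|\big).$$

The left side is subharmonic, and the last term has uniformly bounded averages over unit discs. Averaging therefore removes that term for $|z|\le\delta\sigma/2-1$, at the cost of a larger $C$. This proves local boundedness. It also shows that every limit has type at most $2\pi\tau$, and $\tau>1$ was arbitrary. □

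### The limiting problems

The next lemma collects classical results of Fejér, Bohman and Beurling. Write $\chi=\mathbf 1_{[0,\infty)}$.

**Lemma 5.** *Let $h$ be a probability density that extends to an entire function of exponential type at most $2\pi$.*

**(i)** *We have $h(0)\le1$.*

**(ii)** *We have $\int z^2h\,dz\ge1/4$, with equality only for $h=b$.*

*Each bound is approached by densities $|\varphi|^2$ with $\varphi\in\mathcal S_{1/2}$. In addition:*

**(iii)** *If $\Lambda$ is entire of type at most $2\pi$ and $\Lambda\le\chi$ on $\mathbb R$, then $\int(\chi-\Lambda)\,dz\ge1/2$. Equality holds for a function $\Lambda_0$ with $\chi-\Lambda_0=O(z^{-2})$ on $\mathbb R$.*

*Proof.* By the factorization theorem for non-negative functions of exponential type (Boas, 1954, Theorem 7.5.1) and the Paley–Wiener theorem, $h=|\varphi|^2$. Here $\varphi$ is given by (9) with $\psi$ supported in $[-\frac12,\frac12]$ and $\|\psi\|_2=1$. Part (i) is then Cauchy–Schwarz.

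If the second moment is finite, $\psi$ belongs to the Sobolev space $H_0^1(-\frac12,\frac12)$, and $\int z^2h\,dz=\|\psi'\|_2^2/(4\pi^2)$. By Wirtinger's inequality this is at least $1/4$. Equality holds only if $\psi$ is a multiple of $\cos\pi s$, which gives $h=b$.

Smooth compactly supported functions are dense in $L^2$ and in $H_0^1$, which proves the approximation claim.

Part (iii) is Beurling's extremal theorem for the sign function, restated for minorants of $\chi$. See Vaaler (1985). □

**Lemma 6.** *We have $\sigma a_N\to2m(\xi)$. Equivalently, $\Delta_N\sim2\xi/\sigma$.*

*Proof.* Let $h=|\varphi|^2$ be a density with $\varphi\in\mathcal S_{1/2}$. By Lemma 3, uniformly in $G$,

$$\tfrac12h(0)\,G(\{p^*\})\le\int h(\sigma(x-\xi))\,d\nu=\frac{m(\xi)+o(1)}\sigma.$$

Letting $h(0)\to1$ gives $\limsup\sigma a_N\le2m(\xi)$.

For the converse, apply Lemma 1 to $g=-\mathbf 1_{\{p^*\}}$ and change signs. This gives polynomials $P_N\ge0$ on $[0,\infty)$ with $P_N(p^*)\ge1$ and $\int P_N\,dF=a_N=O(1/\sigma)$. Take a subsequence along which $\sigma a_N$ tends to its lower limit. By Lemma 4 and Montel's theorem, along a further subsequence $P_N(x_N(z)^2)$ tends to an entire function $h$ of type at most $2\pi$. This function is non-negative on $\mathbb R$ and has $h(0)\ge1$.

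Now $a_N\ge2\int_IP_N(x^2)m(x)\,dx$. Fatou's lemma, followed by Lemma 5(i) applied to $h/\int h$, gives

$$\liminf\sigma a_N\ge2m(\xi)\int h\,dz\ge2m(\xi).\qquad\square$$

In particular,

$$\sigma\Big(\sqrt{p^*+\Delta_Nz}-\xi\Big)\to z\quad\text{locally uniformly on }\mathbb C,\tag{11}$$

and the derivatives converge as well. We may therefore prove the limit statements with $x_N(z)^2$ in place of $p^*+\Delta_Nz$.

## Appendix B - proofs

**Proof of Lemma 1.** The set of moment vectors is convex. If $k=(k_1,\dots,k_N)$ were not interior, a supporting hyperplane would give a non-zero polynomial that is non-negative on $[0,\infty)$ and has $F$-integral zero. This is impossible because $F$ has infinite support.

For a moment vector $k'$, let $v(k')$ be the infimum of $\int g\,dG$ under the constraints defining $\mathcal F_N$, with $k'$ in place of $k$. The function $v$ is finite and convex, so it has a subgradient $\lambda$ at $k$. Considering the point mass at $\theta$ gives

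$$g(\theta)\ge v(\theta,\dots,\theta^N)\ge v(k)+\sum_{j=1}^N\lambda_j(\theta^j-k_j).$$

The right side is the required polynomial. □

We record two consequences of Assumption 1. The function $R$ is upper semi-continuous and vanishes at infinity. It is therefore bounded away from $R^*$ outside each neighborhood of $p^*$, and

$$R^*-R(x^2)\ge c\min\{(x-\xi)^2,1\}\qquad(0\le x\le\infty).\tag{12}$$

Also, when $\sigma\to\infty$,

$$\sigma^2\big(R^*-R(x_N(z)^2)\big)\to2\kappa p^*z^2\quad\text{locally uniformly in }z\in\mathbb R.\tag{13}$$

The left side of (13) is at most $Cz^2$ whenever $x_N(z)\in I$.

**Proof of Proposition 1.** Suppose $F$ is determinate. Lemmas 2 and 6 give $\Delta_N\to0$. Take a density $h=|\varphi|^2$ with $\varphi\in\mathcal S_{1/2}$. Let $q$ charge the price $X^2$, where $X$ has density

$$c_N\,x^{-2}\,\sigma h(\sigma(x-\xi)),\qquad x\in I.$$

The normalizing constants satisfy $c_N\to\xi^2$. By (3), Lemma 3 and the rapid decay of $h$,

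$$U(q,G)-U(q,F)=2c_N\sigma\int_Ih(\sigma(x-\xi))D_G(x)\,dx=O(\sigma^{-3}),$$

uniformly over $\mathcal F_N$. By (13) and dominated convergence, $\sigma^2(R^*-U(q,F))\to2\kappa p^*\int z^2h\,dz$. Lemma 5 lets us take $\int z^2h\,dz$ arbitrarily close to $1/4$. Hence

$$\limsup\sigma^2L_N\le\kappa p^*/2.\tag{14}$$

In particular $L_N\to0$.

Now suppose that $F$ is indeterminate and $L_N\to0$. Let $q_N$ be optimal, with transfers $t_N$ and supporting polynomials $P_N$. By (2) and (12), the price converges to $p^*$ in probability. So $t_N(x^2)\to p^*\chi(x-\xi)$ in $L^1(I)$. By (2) again, $P_N(x^2)$ has the same limit in $L^1(I)$.

The polynomial $\theta-P_N(\theta)$ is non-negative on $[0,\infty)$ and has $F$-integral at most $k_1$. By (4) and indeterminacy, the functions $P_N(w^2)$ are locally uniformly bounded on $\mathbb C$. A subsequence therefore converges to an entire function that equals $p^*\chi(x-\xi)$ almost everywhere on $I$. This is a contradiction. □

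**Proof of Proposition 2.** Let $q_N$ be any mechanisms with guarantees $R^*-\varepsilon_N$, where $\varepsilon_N=O(\sigma^{-2})$. Let $t_N$ be their transfers and $P_N$ supporting polynomials. Put $Z_N=\sigma(\sqrt p-\xi)$, with $p$ drawn from $q_N$.

*Step 1: compactness.* By (2) and (12), $\mathbb E\min\{Z_N^2,\sigma^2\}\le C$. So $(Z_N)$ is asymptotically tight on $\mathbb R$. Also by (2),

$$\int_I(t_N-P_N)(x^2)\,dx\le C\varepsilon_N.\tag{15}$$

We have $0\le\theta-P_N(\theta)\le\theta+(t_N-P_N)(\theta)$. Thus Lemma 4 applies to the polynomials $\theta-P_N(\theta)$. Every subsequence therefore has a further subsequence along which $Z_N$ converges in distribution to a real random variable $Z$ and

$$P_N(x_N(z)^2)\to p^*\Lambda(z)\quad\text{locally uniformly on }\mathbb C,$$

with $\Lambda$ entire of type at most $2\pi$.

*Step 2: the limiting lottery is band-limited.* At continuity points of the law of $Z$,

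$$t_N(x_N(z)^2)=\mathbb E\big[p\,\mathbf 1\{Z_N\le z\}\big]\to p^*\Pr(Z\le z).$$

By (15), the integral of $(t_N-P_N)(x_N(z)^2)$ over any bounded range of $z$ is $O(\sigma\varepsilon_N)=o(1)$. Fatou's lemma gives $\Lambda(z)=\Pr(Z\le z)$ almost everywhere, hence everywhere. So $Z$ has the density $\Lambda'$, which has type at most $2\pi$.

*Step 3: optimality.* By (2), (13) and Lemma 5(ii), along this subsequence,

$$\liminf\sigma^2\varepsilon_N\ge2\kappa p^*\,\mathbb EZ^2\ge\kappa p^*/2.\tag{16}$$

By (14), Steps 1 and 2 apply to optimal mechanisms. Together, (14) and (16) give $\sigma^2L_N\to\kappa p^*/2$. By Lemma 6, this says $L_N\sim\kappa\Delta_N^2/8$.

If $\varepsilon_N\sim L_N$, then (16) forces $\mathbb EZ^2=1/4$. Hence $\Lambda'=b$ and $\Lambda=B$. All subsequential limits are thus the same, so the full sequences converge. Statements (i) and (ii) follow from (11). □

**Proof of Proposition 3.** (i) Let $\rho_N$ be the non-negative measure on $\mathbb R$ whose density at $z$ is

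$$\frac{\sigma^2\big(r_N-R_{G_N}(x^2)\big)}{2\kappa x^2}\,\mathbf 1_I(x),\qquad x=x_N(z).$$

By (3), for almost every $x>0$,

$$r_N-R_{G_N}(x^2)=\big(R^*-R(x^2)\big)-(R^*-r_N)-2x^2D_{G_N}(x).$$

We have shown that $\sigma^2(R^*-r_N)\to\kappa p^*/2$. Use (13) for the first term and Lemma 3 for the last. For $\varphi\in\mathcal S_{1/2}$, this gives

$$\int|\varphi|^2d\rho_N\to\int|\varphi|^2\big(z^2-\tfrac14\big)\,dz=\sum_{\ell\in\mathbb Z+1/2}\big(\ell^2-\tfrac14\big)|\varphi(\ell)|^2.\tag{17}$$

The equality is Parseval's identity on $(-\frac12,\frac12)$, applied to $\psi$ and $\psi'$.

We can choose $\varphi$ without zeros on any given compact set, so the $\rho_N$ are locally bounded. Let $\rho$ be a vague subsequential limit. Applying (17) to $z\varphi(z)$ shows that $\int z^2|\varphi|^2d\rho_N$ is bounded. No mass of $|\varphi|^2d\rho_N$ therefore escapes to infinity, and

$$\int|\varphi|^2d\rho=\sum_{\ell\in\mathbb Z+1/2}\big(\ell^2-\tfrac14\big)|\varphi(\ell)|^2.\tag{18}$$

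This identity extends to every $\varphi$ of the form (9) with $\psi\in H_0^1(-\frac12,\frac12)$. To see this, approximate $\psi$ in $H_0^1$ by smooth compactly supported functions. The right side of (18) is continuous in that norm. The transforms converge pointwise, and by (18) they are Cauchy in $L^2(\rho)$.

Taking $\psi(s)=\cos\pi s$ gives $\int b\,d\rho=0$. So $\rho$ is carried by $\{\pm\frac32,\pm\frac52,\dots\}$. For $\ell$ in this set, take $\psi(s)=e^{-2\pi i\ell s}\pm e^{-\pi is}$, with the sign chosen so that $\psi$ vanishes at both endpoints. Then $\varphi(\ell)=1$, and $\varphi$ vanishes at every half-integer other than $\ell$ and $\frac12$. Hence $\rho(\{\ell\})=\ell^2-\frac14$.

This identifies $\rho$, so the full sequence converges. Since $L_N\sim\kappa p^*/(2\sigma^2)$, multiplying by four and using (11) gives (i).

(ii) Choose $P_N$ as in (1). Put $\hat P(z)=P_N(p^*+\Delta_Nz)/p^*$ and $\hat t(z)=t_N(p^*+\Delta_Nz)/p^*$. By Proposition 2, both converge to $B$ uniformly on compact real sets, and all derivatives of $\hat P$ converge. The rescaled support of $q_N$ is the set of points of increase of $\hat t$.

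Fix $\eta\in(0,1/8)$ so small that $b''>0$ within distance $2\eta$ of each zero of $b$ in $[-J,J]$. Since $B$ is strictly increasing, for large $N$ we have $\hat t(z-\eta)<\hat P(z)$ on $[-J,J]$. By (1),

$$\hat t(z)=\max_{[z-\eta,z]}\hat P\qquad(|z|\le J).$$

For large $N$, $\hat P'>0$ at all points of $[-J-\eta,J]$ at distance at least $\eta$ from the zeros of $b$. So at distance at least $2\eta$ from these zeros, $\hat t$ equals $\hat P$ and is strictly increasing.

Let $\ell\in[-J,J]$ be a zero of $b$. On $[\ell-2\eta,\ell+2\eta]$, the derivative $\hat P'$ is strictly convex for large $N$. Thus $\hat P$ decreases on at most one subinterval. Its running maximum $\hat t$ has at most one interval of constancy there.

It has at least one. Take a worst-case $G_N$, so that $\max R_{G_N}=V_N$. Optimality gives $\int R_{G_N}dq_N\ge V_N$. Hence $q_N$ gives no mass to the set $\{R_{G_N}<V_N\}$, which is open by upper semi-continuity. By (i), after rescaling this set meets $(\ell-\eta,\ell+\eta)$ for all large $N$. Since $\eta$ can be arbitrarily small, (ii) follows. □

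**Proof of Proposition 4.** Suppose that $c_N\to\infty$, that $c_N^{-1}\ln K_N(\xi+iy)\to\omega(y)$ for each small $y>0$, and that $\omega(y)/y\to\omega_0\in(0,\infty)$ as $y\downarrow0$. Then $K_N$ diverges, so $F$ is determinate. By (5) and (6),

$$\big|\ln K_N(\xi+iy)-2\pi\sigma y\big|\le C\sigma y^2+2\ln(C/y).$$

Divide by $c_Ny$, let $N\to\infty$, and then let $y\downarrow0$. This gives $2\pi\sigma\sim\omega_0c_N$. By Lemma 6,

$$\Delta_N\sim\frac{4\pi\sqrt{p^*}}{\omega_0c_N}.\tag{19}$$

Since $|e_N|^2\le K_N\le(N+1)\max_{j\le N}|e_j|^2$, it is enough to know the growth of $e_N$.

(i) Here $\mu$ has an almost everywhere positive density on its support $[-1,1]$. The theorem of Erdős and Turán (1940) gives $|e_N(w)|^{1/N}\to|w+\sqrt{w^2-1}|$ off $[-1,1]$, with the branch of modulus greater than one. So (19) holds with $c_N=N$ and $\omega_0=2/\sqrt{1-p^*}$.

(ii) We use the theorem of Rakhmanov (1984). Suppose an almost everywhere positive weight on $\mathbb R$ has logarithm asymptotic to $-\alpha|x|^\lambda$, with $\lambda>1$. Then its orthonormal polynomials satisfy, for non-real $w$,

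$$\frac{\ln|e_N(w)|}{N^{1-1/\lambda}}\to\frac\lambda{\lambda-1}\left(\frac{\alpha\,\Gamma((\lambda+1)/2)}{\sqrt\pi\,\Gamma(\lambda/2)}\right)^{1/\lambda}|\operatorname{Im}w|.$$

The density $|x|f(x^2)$ of $\mu$ satisfies the hypothesis with $\lambda=2\beta$. So (19) holds with $c_N=N^{1-1/(2\beta)}$ and $\omega_0=2\gamma$.

In both cases, Proposition 2 gives the formula for $L_N$. □

**Proof of Proposition 5.** By Lemma 6, we must show that $\sigma L_N^{\rm post}\to p^*m(\xi)$. For a function $g$, write $g_\sigma(x)=g(\sigma(x-\xi))$.

*Upper bound.* Fix $\tau\in(0,1)$ and put $\Lambda(z)=\Lambda_0(\tau z)$, with $\Lambda_0$ from Lemma 5(iii). We claim that, uniformly over $\mathcal F_N$,

$$\sigma\int\Lambda_\sigma\,d(\nu-\mu)\to0.\tag{20}$$

Let $\Phi$ be the distribution function of a density in $\mathcal S_\tau$. Integration by parts and Lemma 3 give (20) with $\Phi$ in place of $\Lambda$. The difference $g=\Lambda-\Phi$ has type at most $2\pi\tau$ and is $O(z^{-2})$ on $\mathbb R$.

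Take $\varphi\in\mathcal S_1$ with $\varphi(0)=1$, and let $0<\eta<1-\tau$. By the Paley–Wiener theorem, $g(z)\varphi(\eta z)$ belongs to $\mathcal S_1$, so Lemma 3 applies to it. It remains to treat $\tilde g(z)=g(z)(1-\varphi(\eta z))$.

Apply Lemma 3 to a fixed non-negative test function that is at least one on $[-1,1]$. This gives $\nu([\xi'-1/\sigma,\xi'+1/\sigma])\le C/\sigma$ for all $\xi'$ in a fixed neighborhood of $\xi$. Outside that neighborhood, $|\tilde g_\sigma|\le C\sigma^{-2}$. Hence, with $C$ independent of $\eta$,

$$\sigma\int|\tilde g_\sigma|\,d(\nu+\mu)\le C\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}|\tilde g|+C/\sigma.$$

The sum tends to zero with $\eta$, by dominated convergence. This proves (20).

Since $\Lambda\le\chi$, it follows that

$$\nu([\xi,\infty))\ge\int\Lambda_\sigma\,d\mu-o(1/\sigma)=\mu([\xi,\infty))-\frac{m(\xi)}{2\tau\sigma}-o(1/\sigma).$$

Multiplying by $2p^*$ bounds the loss from posting $p^*$. Letting $\tau\uparrow1$ gives $\limsup\sigma L_N^{\rm post}\le p^*m(\xi)$.

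*Lower bound.* Choose prices $p_N$ with losses $\varepsilon_N=L_N^{\rm post}+o(1/\sigma)=O(1/\sigma)$, and supporting polynomials $P_N$. By (2) and (12), $\xi_N=\sqrt{p_N}\to\xi$. Estimate (15) still holds, so Lemma 4 applies to $\theta-P_N(\theta)$ with centers $\xi_N$.

Take a subsequence along which $\sigma\varepsilon_N$ tends to its lower limit and $P_N((\xi_N+z/\sigma)^2)\to p^*\Lambda_1(z)$. The function $\Lambda_1$ has type at most $2\pi$ and satisfies $\Lambda_1\le\chi$. By (2), Fatou's lemma and Lemma 5(iii),

$$\liminf\sigma\varepsilon_N\ge2m(\xi)\,p^*\int(\chi-\Lambda_1)\,dz\ge p^*m(\xi).$$

This proves the first claim. The second follows from Proposition 2. □
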